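# The Price of Strong Convexity in Adversarial Decoupled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial decoupled learning lets small devices train a robust network one module at a time. Its robustness guarantee assumes that each auxiliary loss is strongly convex in the features. We determine what this assumption costs on finite weighted datasets, when modules are unconstrained, optimization is exact, and the later modules are the best possible. For $K\ge3$ classes, the best fixed auxiliary loss with condition number $\kappa$ multiplies the optimal adversarial cross-entropy by
$$1+\Theta\!\left(\frac{\log K}{\log(2\kappa)}\right)$$
in the worst case. The lower bound holds in every feature dimension, and an explicit one-versus-all loss attains its order. Moreover, a single dataset forces the factor $\log(K/2)/(6\log(6\kappa))$ on all such losses at once. This covers trained auxiliary models whose condition number stays at most $\kappa$. With two classes, or without an adversary, the best factor is exactly 1.

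## 1 Introduction

Federated learning moves training onto edge devices, and many of them cannot hold a network large enough for adversarial training (AT). Decoupled learning removes this obstacle by cutting the network into modules, each trained through a small auxiliary model (Belilovsky et al., 2020).

Tang et al. (2022) combined the two ideas in FADE. Their Theorem 3.2 turns the robustness of the modules into robustness of the whole network, provided that each auxiliary loss is $\mu$-strongly convex in the features. Their Lemma 3.4 bounds the gap between local and joint gradients in terms of the smoothness $\beta$ of that loss. They conclude that a simple auxiliary model suffices for both robustness and objective consistency. FedProphet (Tang et al., 2025) enforces the strong convexity with a feature regularizer.

These results favor a large $\mu$ and a small $\beta$, and hence a small condition number $\kappa=\beta/\mu$. They do not say how good the final network can be once a module has optimized such a loss. One might expect to lose nothing when the module has unlimited capacity. Table 1 shows that this is right for standard training and for two classes, and wrong otherwise.

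**Table 1.** Worst-case ratio of decoupled to joint cross-entropy, for ideal modules and the best fixed $\kappa$-conditioned auxiliary loss.

| Training scheme | $K=2$ | $K\ge3$ |
|---|---|---|
| Standard | $1$ | $1$ |
| Adversarial | $1$ | $1+\Theta(\log K/\log(2\kappa))$ |

We call this ratio the *price* of the auxiliary loss. Our contributions are:

1. We characterize the price exactly. It measures how well the probability of a class can be recovered from the auxiliary loss value of that class alone.
2. We prove the lower bound in Table 1 for every $\kappa$-conditioned loss. We also construct one dataset that forces a ratio $\Omega(\log K/\log(2\kappa))$ on all these losses simultaneously.
3. We give an auxiliary loss that matches the lower bound. For $K\ge3$, a price of $1+\gamma$ therefore takes $2\kappa=K^{\Theta(1/\gamma)}$.

## 2 Preliminary

Logarithms are natural unless a base is shown. We write $\Delta$ for the probability simplex on $K$ classes, $e_y$ for its vertices, and $\bar e$ for its center. For nonzero $w\in\mathbb R_{\ge0}^K$, let $H(w)=\sum_y w_y\log(\|w\|_1/w_y)$. Terms of weight zero are omitted from all sums.

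**Adversarial Training (AT).** Fix $\epsilon>0$ and $r\in[1,\infty]$. A dataset is a finite family of samples $v$, with inputs $x_v\in\mathbb R^n$, labels $y_v$ and weights $\pi_v>0$. The dimension $n$ is arbitrary. We only study ratios, so the weights need not sum to one.

Let $B_v$ be the closed $\ell_r$ ball of radius $\epsilon$ around $x_v$. The adversarial cross-entropy of a classifier $F:\mathbb R^n\to\Delta$ and its joint optimum are
$$R(F)=\sum_v\pi_v\sup_{x\in B_v}\log\frac1{F_{y_v}(x)},\qquad R^*=\inf_F R(F).$$

**Auxiliary Losses.** An auxiliary model defines a loss $a_y(z)$ for each feature $z\in\mathbb R^N$ and label $y$. Features carry the Euclidean norm.

**Definition 2.1.** The loss $a$ is *$\kappa$-conditioned* if, for some $\mu>0$, every $a_y$ is differentiable and $\mu$-strongly convex on $\mathbb R^N$, and
$$\|\nabla a_y(z)\|\le\kappa\mu\|z-m_y\|\quad\text{for all }z,\qquad\text{where } m_y=\arg\min a_y .$$

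A $\mu$-strongly convex, $\beta$-smooth loss satisfies this with $\kappa=\beta/\mu$. The definition also has a direct meaning in FADE, whose feature perturbation radius contains the term $\|\nabla a_y(z)\|/\mu$. That term exceeds the distance from $z$ to the prototype $m_y$ by a factor of at most $\kappa$.

For nonzero label weights $w$, we write
$$\psi(w)=\arg\min_z\sum_y w_ya_y(z),\qquad a_y[w]=a_y(\psi(w)).$$

**Adversarial Decoupled Learning.** A module is any map $f:\mathbb R^n\to\mathbb R^N$. The *level* of sample $v$ is $t_v=\sup_{x\in B_v}a_{y_v}(f(x))$. The module is *optimal* if it minimizes $\sum_v\pi_vt_v$. Optimal modules exist and can be chosen smooth (Appendix A.1).

The rest of the network is a map $g:\mathbb R^N\to\Delta$. However many later modules there are, and however they are trained, the final loss is at least
$$R^{\rm dec}(f)=\inf_g R(g\circ f).$$

**Definition 2.2.** The *price* $\Pi(a)$ is the least $P$ such that $R^{\rm dec}(f)\le PR^*$ for every dataset and every optimal module $f$. It is infinite if no such $P$ exists.

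## 3 The Price of Strong Convexity

In this section we establish the following result. Section 3.1 characterizes the price, Section 3.2 gives the lower bounds, and Section 3.3 gives the matching loss.

**Theorem 3.1.** Let $\Pi^*(K,\kappa)$ be the infimum of $\Pi(a)$ over all $\kappa$-conditioned losses in all feature dimensions. There are absolute constants $c,C>0$ such that, for all $K\ge3$ and $\kappa\ge1$,
$$1+c\,\frac{\log K}{\log(2\kappa)}\ \le\ \Pi^*(K,\kappa)\ \le\ 1+C\,\frac{\log K}{\log(2\kappa)}.$$
Also, $\Pi^*(2,\kappa)=1$.

### 3.1 Decoding Probabilities from Loss Values

AT charges a sample only for its worst feature. The rest of its ball can be mapped anywhere in the corresponding sublevel set, and neighbors of negligible weight can decide where. A good continuation must therefore protect the whole sublevel set.

A *decoder* is a family of nonincreasing functions $h_y:[\min a_y,\infty)\to[0,1]$ such that
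$$\sum_y h_y(a_y(z))\le1\qquad\text{for all }z. \tag{1}$$
We abbreviate $h_y[w]=h_y(a_y[w])$. The decoder is *$P$-accurate* if
$$\sum_y w_y\log\frac1{h_y[w]}\le P\,H(w)\qquad\text{for all nonzero } w\in\mathbb R_{\ge0}^K. \tag{2}$$

The next theorem is proved in Appendix A.

**Theorem 3.2.** Let $a$ be $\kappa$-conditioned and $1\le P<\infty$. Then $\Pi(a)\le P$ if and only if $a$ has a $P$-accurate decoder.

For $P=1$, conditions (1) and (2) force $h_y[p]=p_y$ for every $p\in\Delta$. The loss value of each class must then determine its probability, as it does for cross-entropy itself.

### 3.2 Lower Bounds

In our first bound, the dataset is chosen before the loss. The proof is in Appendix B.1.

**Theorem 3.3.** For every $K\ge3$ and $\kappa\ge1$, there is a dataset with $R^*>0$ on which every optimal module $f$ of every $\kappa$-conditioned loss satisfies
$$R^{\rm dec}(f)\ge\frac{\log(K/2)}{6\log(6\kappa)}\,R^*.$$

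The dataset contains one sample of each class that is outweighed by its neighbors by a factor $\mathrm{poly}(\kappa)$. Joint training pays $O(\log(2\kappa))$ for each such conflict. Strong convexity makes the sublevel sets of half of these samples share a point, and light neighbors force the module to use that point. Any continuation then pays $\Omega(\log K)$ per conflict.

**Remark 3.4.** Suppose that the module and the auxiliary parameters are optimized together, with any weight decay on the latter. At a global minimizer, the module is optimal for the resulting loss. Theorem 3.3 therefore applies whenever that loss is $\kappa$-conditioned.

Theorem 3.3 is informative only when $K$ exceeds a power of $6\kappa$. Our second bound covers the remaining range, including $K=3$, for a fixed loss. The proof is in Appendix B.2.

**Theorem 3.5.** There is an absolute constant $c'>0$ such that, for $K\ge3$, every $\kappa$-conditioned loss satisfies
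$$\Pi(a)\ge1+c'\,\frac{\log K}{\log(K\kappa)}.$$

Here the obstruction is a conflict between two growth rates. Add minority weight $s$ to a pure class. A nearly exact decoder requires the loss of the majority class to grow almost linearly in $s$. Definition 2.1 makes it grow like $s^2$, up to a factor $\mathrm{poly}(\kappa)$. The two must disagree at some scale $s\ge1/\mathrm{poly}(K\kappa)$.

### 3.3 An Order-Optimal Auxiliary Loss

Let $b=\kappa-1$ and $N=K$. Define
$$\phi(x)=\int_0^x\frac{du}{1+b\min\{1,\max\{0,u\}\}},\qquad \Psi(x)=\int_0^x\phi^{-1}(u)\,du,$$
$$a_y(z)=\sum_{j=1}^K\Psi(z_j)-z_y. \tag{3}$$
Since $1\le\Psi''\le\kappa$, this loss is 1-strongly convex and $\kappa$-smooth. For $\kappa=1$ it is the squared loss, up to an additive constant. The following bound is proved in Appendix C.

**Theorem 3.6.** There is an absolute constant $C$ such that, for all $K\ge2$ and $\kappa\ge1$, the loss (3) satisfies
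$$\Pi(a)\le\min\left\{\log_2K,\ 1+C\frac{\log K}{\log(2\kappa)}\right\}.$$
The bound is achieved by a continuation that does not depend on the dataset.

**Remark 3.7.** For (3), we have $\psi(p)_j=\phi(p_j)$, so $\psi$ is injective on $\Delta$. When $\epsilon=0$, an optimal module therefore encodes the label distribution at each input exactly. This gives the first row of Table 1.

**Trade-off Between Conditioning and Consistency.** FADE measures objective inconsistency by a gradient gap, and our results do not contradict its bound on that gap. They limit what can be concluded about the final loss: for $K\ge3$, no fixed smooth, strongly convex auxiliary loss is lossless on all datasets.

Rescaling the loss reduces $\beta$ but leaves the price unchanged. Shrinking the auxiliary weights does not evade the lower bound either. FedProphet's loss is cross-entropy after a linear layer $W$, plus $\frac\mu2\|z\|^2$. It is $\kappa$-conditioned with $\kappa=1+\|W\|_{\rm op}^2/(2\mu)$, so shrinking $W$ at fixed $\mu$ raises our lower bound.

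## 4 Case Study: Squared Loss

The constants above are not optimized. For $a_y(z)=\frac12\|z-e_y\|^2$, an example on the real line gives a substantial gap at realistic $K$.

Take $\epsilon=1$. For each $y\in\{1,\dots,K\}$, place:

- a *host* of label $y$ and weight $1$ at $10y$;
- a *rival* of some label $y'\ne y$ and weight $5/2$ at $10y-2$;
- a *decoy* at $10y+2$, consisting of one sample of each label, each of weight $\delta/K$.

**Decoupled training.** The balls of the host and the rival intersect. Their total auxiliary cost is therefore at least $\min_z(a_y+\frac52a_{y'})$. This minimum is attained at $z=\frac27e_y+\frac57e_{y'}$, where $a_y(z)=25/49$. The decoy attains its least cost only if $f=\bar e$ on its ball.

Since $a_y(\bar e)<1/2<25/49$, both minima can be attained together, so every optimal module attains both. Every host can thus be perturbed to the same feature $\bar e$, which gives $R^{\rm dec}(f)\ge K\log K$.

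**Joint training.** Predict $\frac27e_y+\frac57e_{y'}$ on the rival's ball and $\frac12(e_y+\bar e)$ on the rest of the group. This shows that $R^*/K\to H(1,\frac52)<2.1$ as $\delta\to0$. Together with Theorem 3.6,
$$\frac{\log K}{2.1}\le\Pi(a)\le\log_2K.$$
For $K=1000$, the ratio exceeds $3.2$.

**Top-3 error.** Under any joint minimizer, the guaranteed probabilities of the host and the rival tend to $2/7$ and $5/7$ as $\delta\to0$, by strict convexity of $-\log$. Both exceed $1/4$, so the adversarial top-3 error tends to zero. After decoupling, a single list must serve all hosts at $\bar e$. The limiting top-3 error is then at least $\frac27(1-3/K)$.

## 5 Related Works

**Decoupled Learning.** Wang et al. (2021) observed that greedy modules can discard information needed later. In our setting, this loss survives unlimited capacity and is caused by the adversary. The closest works are FADE and FedProphet (Tang et al., 2022; 2025). They give sufficient conditions for robustness and upper bounds on gradient gaps. To our knowledge, no earlier result bounds the attainable joint loss in terms of the auxiliary condition number.

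**Optimal Adversarial Risks.** Bhagoji et al. (2021) and Dai et al. (2023) reduce optimal adversarial losses to finite programs over intersecting balls. García Trillos and García Trillos (2025) develop multiclass duality for general convex losses. Our Lemma A.2 is an elementary finite form of this known duality. For two classes, Frank and Niles-Weed (2023) construct one function from which minimizers of a broad family of adversarial surrogate risks can be obtained. The binary entry of Table 1 reflects the same phenomenon.

**Dependence on the Loss.** With at least three outcomes, the logarithmic score is essentially the only smooth, strictly proper score that depends only on the probability of the observed outcome (Shuford et al., 1966; Savage, 1971). This classical fact inspired Theorem 3.5, which rules out an approximate version of that property for well-conditioned losses. Duchi et al. (2018) characterize when two losses select the same quantizers, without an adversary. Hu et al. (2026) show that squared and logarithmic losses can have different minimizers in multiclass isotonic regression.

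## 6 Conclusions

For ideal modules and $K\ge3$ classes, the best fixed $\kappa$-conditioned auxiliary loss costs a worst-case factor $1+\Theta(\log K/\log(2\kappa))$ in adversarial cross-entropy. The strong convexity that certifies robustness therefore also limits objective consistency.

The results have four limitations. They make no claim about top-1 error. They do not cover a plain cross-entropy head, which is not globally strongly convex. The upper bound excludes any further loss from training later modules on feature-space balls. Finally, for losses fitted to the dataset we prove Theorem 3.3 only, and we leave open whether Theorem 3.5 extends to them.

## Appendix A: Characterization of the Price

### A.1 Preliminary

Rescaling $a$, or adding a constant to any $a_y$, does not change the optimal modules. In Appendices A and B we take $\mu=1$ and $a_y(m_y)=0$.

**Lemma A.1.** For every feature $z$ and all $p,p'\in\Delta$:

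(a) $\frac12\|z-m_y\|^2\le a_y(z)\le\frac\kappa2\|z-m_y\|^2$ and $\langle\nabla a_y(z),z-m_y\rangle\ge\|z-m_y\|^2$.

(b) $\|z-\psi(p)\|\le\|\sum_yp_y\nabla a_y(z)\|$. In particular, $\psi$ is continuous, with
$$\|\psi(p)-\psi(p')\|\le\|p-p'\|_1\max_y\|\nabla a_y(\psi(p'))\|.$$

(c) Some $p^*\in\Delta$ satisfies $a_y[p^*]\le a_y(z)$ for all $y$.

*Proof.* Part (a) follows from strong convexity and from integrating the gradient bound along a segment. Part (b) is the strong convexity of $\sum_yp_ya_y$.

For (c), minimize $\max_y(a_y(z')-a_y(z))$ over $z'$. The minimum is at most zero. At the minimizer, some convex combination of the gradients vanishes, so the minimizer has the form $\psi(p^*)$. ∎

**Lemma A.2.** Optimal modules exist. For each optimal module, there are numbers $\pi_{v,i}\ge0$, indexed by finitely many $i$, with $\sum_i\pi_{v,i}=\pi_v$ and the following properties. Writing $w^i_y=\sum_{v:y_v=y}\pi_{v,i}$ and discarding zero vectors $w^i$,
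$$t_v=a_{y_v}[w^i]\ \text{ whenever }\pi_{v,i}>0,\qquad\text{and}\qquad R^*\ge\sum_iH(w^i).$$

*Proof.* Divide $\bigcup_vB_v$ into finitely many cells according to which balls contain a point. Choose a point $\xi_i$ in each cell, and consider the coercive convex problem
$$\min_{(z_i)}\ \sum_v\pi_v\max_{i:\xi_i\in B_v}a_{y_v}(z_i).$$
Any $(z_i)$ defines a module that is constant on cells and has the same cost. Any module $f$ gives a point $z_i=f(\xi_i)$ of no greater cost. Hence optimal modules exist. For optimal $f$, this point is a minimizer, and its inner maxima equal the levels $t_v$.

The subgradient condition provides weights $\pi_{v,i}$, supported on the maximizing indices, with $\sum_v\pi_{v,i}\nabla a_{y_v}(z_i)=0$ for each $i$. Thus $z_i=\psi(w^i)$, which gives the first property. For the second, every classifier satisfies
$$R(F)\ge\sum_i\sum_yw^i_y\log\frac1{F_y(\xi_i)}\ge\sum_iH(w^i).\qquad∎$$

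An optimal module can be made smooth. Points close enough to $x$ lie only in balls that contain $x$, so the constant $f(x)$ respects all levels near $x$. A smooth partition of unity combines these constants, and convexity shows that no level increases.

**Placing the samples.** Our datasets are described by finite trees with positive edge lengths. Every such tree embeds in a finite-dimensional $\ell_r$ space so that edges keep their lengths, and nonadjacent vertices are farther apart than the longest edge on the path between them.

For $r<\infty$, give each edge its own coordinate direction. For $r=\infty$, map each vertex to its vector of tree distances from all vertices, which is an isometry. Different trees are translated far apart. In particular, the ball around a leaf whose edge has length $2\epsilon$ meets the ball around its parent and no other ball.

A *decoy of type $p\in\Delta$* is such a leaf, carrying one sample of weight $\delta p_j$ for each label $j$ with $p_j>0$. Its parent carries a single sample, called its *host*.

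**Lemma A.3.** Let $f$ be optimal, and let a decoy of type $p$ have host $v$. If $a_{y_v}[p]\le t_v$, then $f=\psi(p)$ on the decoy's ball. In particular, $\psi(p)\in f(B_v)$.

*Proof.* For every $x$ in its ball, the decoy costs at least $\delta\sum_jp_ja_j(f(x))$. Suppose that $f(x)\ne\psi(p)$ for one such $x$. Resetting $f$ to $\psi(p)$ on the whole ball then strictly lowers the decoy's cost. It does not raise the host's level, and it affects no other sample. This contradicts optimality. ∎

### A.2 Proof of Theorem 3.2

**A decoder bounds the price.** By (1), we can choose $g(z)\in\Delta$ with $g_y(z)\ge h_y(a_y(z))$ for all $y$. This choice does not depend on the dataset. For optimal $f$, monotonicity, Lemma A.2 and (2) give
$$R(g\circ f)\le\sum_v\pi_v\log\frac1{h_{y_v}(t_v)}=\sum_i\sum_yw^i_y\log\frac1{h_y[w^i]}\le P\sum_iH(w^i)\le PR^*.$$

**A price bound gives a decoder.** Assume that $\Pi(a)\le P$. Fix a finite set $\mathcal P\subset\Delta$ and positive numbers $(\nu_p)_{p\in\mathcal P}$. For each $p\in\mathcal P$, build a tree as follows.

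- The root carries no sample.
- For each $y$ with $p_y>0$, a host of label $y$ and weight $\nu_pp_y$ is joined to the root by an edge of length $\epsilon$.
- This host has a decoy of every type $p'\in\mathcal P$ with $a_y[p']\le a_y[p]$.

Let $f$ equal $\psi(p')$ on the ball of each decoy of type $p'$, and $\psi(p)$ on the rest of the hosts' balls. The hosts' balls all contain the root, so under any module the hosts cost at least $\nu_p\min_z\sum_yp_ya_y(z)$. Our module attains this bound and also minimizes the cost of each decoy. It is therefore optimal.

For $q:\mathcal P\to\Delta$, put
$$C_p(q)=\sum_yp_y\max_{p'\in\mathcal P:\ a_y[p']\le a_y[p]}\log\frac1{q_y(p')}.$$
Taking $q=g\circ\psi$ shows that $R^{\rm dec}(f)\ge\inf_q\sum_p\nu_pC_p(q)$. Predicting $(1-\delta)p+\delta\bar e$ throughout tree $p$ shows that $R^*\le\sum_p\nu_pH(p)+o(1)$ as $\delta\to0$. Hence
$$\inf_q\sum_p\nu_pC_p(q)\le P\sum_p\nu_pH(p). \tag{4}$$

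The functions $C_p$ are nonnegative, convex and lower semicontinuous on a compact convex set. Thus
$$\mathcal C=\{c\in\mathbb R^{\mathcal P}:\text{ some }q\text{ has }C_p(q)\le c_p\text{ for all }p\}$$
is nonempty, closed, convex and upward closed. If the vector $(PH(p))_p$ were outside $\mathcal C$, some nonnegative $\nu$ would strictly separate it from $\mathcal C$. Since $\mathcal C$ lies in the nonnegative orthant, a small increase of all coordinates of $\nu$ would preserve the separation. This contradicts (4).

So some $q$ satisfies $C_p(q)\le PH(p)$ for all $p\in\mathcal P$. These conditions define nonempty closed subsets of the compact product $\Delta^\Delta$, and the subsets decrease as $\mathcal P$ grows. Some $q:\Delta\to\Delta$ therefore satisfies them for every finite $\mathcal P$. Define
$$h_y(t)=\inf\{q_y(p'):p'\in\Delta,\ a_y[p']\le t\}.$$
The set is nonempty because $p'=e_y$ qualifies, and $h_y$ is nonincreasing. Taking the supremum over finite $\mathcal P$ gives (2) on $\Delta$, and homogeneity extends it to all $w$. Finally, Lemma A.1(c) gives $h_y(a_y(z))\le q_y(p^*)$ for all $y$, which proves (1). ∎

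## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Theorem 3.3

Let $M=48\kappa^3$. Let $\mathcal N$ be a finite net of $\Delta$ with $\ell_1$ mesh $1/(16\kappa^4K^2)$. For each class $y$, build a star with edges of length $2\epsilon$. Its center is a host of label $y$ and weight $1$. Its leaves are:

- one rival of label $j$ and weight $M/K$ for each of the $K$ classes $j$;
- one decoy of each type in $\mathcal N$.

**Step 1: the joint optimum.** In star $y$, predict $(e_y+Me_j)/(M+1)$ on the ball of rival $j$. Predict $(e_y+\bar e)/2$ elsewhere. The star costs at most
$$\log(M+1)+M\log(1+1/M)+\delta|\mathcal N|\log(2K).$$
Since $M\log(1+1/M)<1$, we can fix $\delta>0$ so that this is at most $1+\log(M+1)\le3\log(6\kappa)$. Balls of different labels intersect, so
$$0<R^*\le3K\log(6\kappa). \tag{5}$$
The dataset now depends only on $K$ and $\kappa$, given the attack norm and radius.

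**Step 2: the rivals stay near their prototypes.** Fix a $\kappa$-conditioned loss and an optimal module $f$. Let $t_y$ be the level of host $y$, and put $\rho=\sqrt{2t_y}$. Let $z_j$ be the feature at a point shared by the balls of this host and its rival $j$. Then $a_y(z_j)\le t_y$, so $\|\nabla a_y(z_j)\|\le\kappa\rho$.

On the ball of each rival $j$, reset $f$ to $z_j+\eta u_j$. Here $u_j$ is the unit vector from $z_j$ toward $m_j$, or zero if these points coincide. As $\eta\downarrow0$, the level of rival $j$ falls by at least $\eta\|z_j-m_j\|-o(\eta)$, by Lemma A.1(a). The host's level rises by at most $\eta\kappa\rho+o(\eta)$. Optimality gives
$$\frac1K\sum_j\|z_j-m_j\|\le\frac{\kappa\rho}M. \tag{6}$$

**Step 3: many sublevel sets share a point.** Put
$$\bar m=\frac1K\sum_jm_j,\qquad\sigma=\frac1K\sum_j\|m_j-\bar m\|,\qquad G=\{y:\|m_y-\bar m\|\le2\sigma\}.$$
By Markov's inequality, $|G|\ge K/2$. We claim that
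$$t_y\ge a_y(\bar m)+\sigma^2/4\qquad\text{for all }y\in G. \tag{7}$$

If $\rho>3\sqrt\kappa\,\sigma$, then $t_y>\frac92\kappa\sigma^2$ while $a_y(\bar m)\le2\kappa\sigma^2$, so (7) holds.

Otherwise, the right side of (6) is at most $\sigma/(16\kappa)$. The mean of the $z_j$ is then within $\sigma/(16\kappa)$ of $\bar m$, and the mean of $\|z_j-\bar m\|$ is at least $15\sigma/16$. Also, $\|\nabla a_y(\bar m)\|\le2\kappa\sigma$. Strong convexity at $\bar m$ and Jensen's inequality give
$$t_y\ge\frac1K\sum_ja_y(z_j)\ge a_y(\bar m)-\frac{\sigma^2}8+\frac12\left(\frac{15\sigma}{16}\right)^2,$$
which again implies (7).

**Step 4: a decoy forces a collision.** We have $\|m_j-\bar m\|\le K\sigma$ for all $j$. By Lemma A.1(b), every $\psi(p)$ lies in the ball of radius $\kappa K\sigma$ around $\bar m$. All gradients $\nabla a_j$ have norm at most $2\kappa^2K\sigma$ on that ball. Using Lemma A.1(b) again,
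$$|a_y[p]-a_y[p']|\le4\kappa^4K^2\sigma^2\|p-p'\|_1.$$

Apply Lemma A.1(c) to $\bar m$, and let $p\in\mathcal N$ be nearest to the resulting $p^*$. Then $a_y[p]\le a_y(\bar m)+\sigma^2/4\le t_y$ for every $y\in G$. By Lemma A.3, every host in $G$ can be perturbed to the same feature $\psi(p)$. Thus every continuation satisfies
$$R(g\circ f)\ge\sum_{y\in G}\log\frac1{g_y(\psi(p))}\ge|G|\log|G|\ge\frac K2\log\frac K2.$$
Comparing with (5) proves the theorem. ∎

### B.2 Proof of Theorem 3.5

We may assume that $\Pi(a)=1+\gamma$ is finite. Let $h$ be a $(1+\gamma)$-accurate decoder, given by Theorem 3.2. Label the classes $0,1,\dots,k$, where $k=K-1\ge2$, and translate the features so that $m_0=0$. Below, $y$ ranges over $1,\dots,k$.

Put $\varphi(x)=x-1-\log x$, and define
$$\Lambda=k^{1/200},\qquad\zeta=\varphi(1/\Lambda),\qquad s_0=\frac{\min\{1/\kappa,\zeta\}}{2\Lambda^6},$$
$$s_{\min}=\frac{s_0}{k(9\kappa^5)^5},\qquad L=2+\log\frac k{s_{\min}}.$$
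The function $x\mapsto\varphi(e^{-x})$ is convex, vanishes at zero and is positive for $x>0$. Hence $\zeta=\Omega(\log K)$, and then $L=O(\log(K\kappa))$, with absolute constants. It suffices to derive a contradiction from
$$\gamma L\le\zeta/2. \tag{8}$$

**Step 1: pure classes.** Since $H(e_0)=0$, condition (2) gives $h_0[e_0]=1$. By (1), $h_y[e_0]=0$. Likewise $h_y[e_y]=1$, so $m_y\ne0$.

Define the concave functions $d_y(z)=a_y(0)-a_y(z)$. If $p_y>0$, then (2) gives $h_y[p]>0=h_y[e_0]$, so $a_y[p]<a_y(0)$. By continuity,
$$d_y(\psi(p))\ge0\qquad\text{for all }p\in\Delta. \tag{9}$$

**Step 2: the decoder is nearly exact on a range of scales.** Let $w=(1,w_1,\dots,w_k)$, with $S=\sum_yw_y\in[s_{\min},\Lambda^6s_0]$. Put
$$U=\log\frac1{h_0[w]},\qquad V=\sum_{y:w_y>0}h_y[w].$$
We claim that
$$S/\Lambda\le V\le U\le\Lambda S. \tag{10}$$

Condition (1) gives $V\le1-e^{-U}\le U$. Moreover,
$$H(w)\le S(1+S)+\sum_yw_y\log\frac1{w_y}\le SL.$$
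Combining this with (2), (8) and $S\le\zeta/2$ yields
$$U+\sum_yw_y\log\frac{w_y}{h_y[w]}\le S(1+\zeta).$$
By the log-sum inequality, $U/S-1-\log(V/S)\le\zeta$. Since $V\le U$, both $\varphi(V/S)$ and $\varphi(U/S)$ are at most $\zeta$. As $\varphi(\Lambda)\ge\varphi(1/\Lambda)=\zeta$, both ratios lie in $[1/\Lambda,\Lambda]$. This proves (10).

**Step 3: a scale with superlinear growth.** Define
$$z_y(s)=\psi(e_0+se_y),\quad A_y(s)=a_0(z_y(s)),\quad D_y(s)=d_y(z_y(s)),\quad A(s)=\max_yA_y(s).$$
At $z=z_y(s)$ we have $\nabla a_0(z)=-s\nabla a_y(z)$, so
$$\frac s\kappa\|z-m_y\|\le\|z\|\le s\kappa\|z-m_y\|.$$
For $s\le s_0$ we have $s\kappa\le1/2$, and hence $\frac23\|m_y\|\le\|z-m_y\|\le2\|m_y\|$. Lemma A.1(a) now gives
$$c_0s^2\le A(s)\le9\kappa^5c_0s^2,\qquad\text{where } c_0=\frac{2\max_y\|m_y\|^2}{9\kappa^2}>0.$$

The continuous function $A(s)/s^{9/5}$ tends to zero at the origin. It therefore attains its maximum $\alpha>0$ over $(0,s_0]$ at some point $s_1$. From $c_0s_0^{1/5}\le\alpha\le9\kappa^5c_0s_1^{1/5}$, we obtain $s_1\ge ks_{\min}$.

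We also need a bound on $D_y$. Let
$$\Phi_y(s)=\max_z\{sd_y(z)-a_0(z)\}=sD_y(s)-A_y(s).$$
The maximizer is unique and continuous in $s$, so $\Phi_y'=D_y$. It follows that $(\Phi_y/s)'=A_y/s^2$. Since $\Phi_y(s)/s\to0$ as $s\to0$, for all $s\le s_0$ we get
$$D_y(s)=\frac{A_y(s)}s+\int_0^s\frac{A_y(u)}{u^2}\,du\le\frac94\alpha s^{4/5}. \tag{11}$$

**Step 4: one feature serves all minority classes.** From now on, fix
$$s=\Lambda^3s_1/k\le s_1,\qquad S=\Lambda^3ks=\Lambda^6s_1.$$
The numbers $s$, $s_1$ and $S$ all lie in the range of Step 2. Let $Z$ minimize the strongly convex function
$$J(z)=a_0(z)+S\max\Big\{0,\ \max_y\big(D_y(s)-d_y(z)\big)\Big\}.$$
We claim that $d_y(Z)\ge D_y(s)$ for every $y$.

Suppose not. The subgradient condition then gives $Z=\psi(w)$, where $w_0=1$, $\sum_yw_y=S$, and $w_y>0$ only if $d_y(Z)<D_y(s)$. For each such $y$, monotonicity and (10) give $h_y[w]\le h_y[e_0+se_y]\le\Lambda s$. Thus $V\le k\Lambda s=S/\Lambda^2$, which contradicts (10) for $w$.

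**Step 5: two incompatible bounds on $a_0(Z)$.** By Step 4 and (10), $h_y(a_y(Z))\ge s/\Lambda$ for every $y$. Use (1), and then (10) at $e_0+s_1e_y$:
$$h_0(a_0(Z))\le1-\frac{ks}\Lambda\le e^{-\Lambda^2s_1}<e^{-\Lambda s_1}\le h_0(A_y(s_1)).$$
This holds for every $y$, and $h_0$ is nonincreasing. Therefore
$$a_0(Z)>A(s_1)=\alpha s_1^{9/5}. \tag{12}$$

For the upper bound, let $\bar z=\frac1k\sum_yz_y(s)$. Convexity gives $a_0(\bar z)\le\alpha s^{9/5}$. Concavity and (9) give $d_y(\bar z)\ge D_y(s)/k$. By (11),
$$a_0(Z)\le J(\bar z)\le\alpha s^{9/5}\left(1+\tfrac94\Lambda^3(k-1)\right)\le\alpha s^{9/5}\Lambda^3k^{7/4}. \tag{13}$$
The last step uses $1+\frac94(k-1)\le k^{7/4}$. This is an equality at $k=1$ and holds at $k=2$, so by convexity it holds for all $k\ge2$.

Combining (12) and (13) gives $(k/\Lambda^3)^{9/5}<\Lambda^3k^{7/4}$. Equivalently, $k^{0.05}<\Lambda^{42/5}=k^{0.042}$, which is false. Hence (8) fails, and $\gamma>\zeta/(2L)$. ∎

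## Appendix C: Proofs of Theorems 3.6 and 3.1

### C.1 Proof of Theorem 3.6

For $x\in[0,1]$, let
$$\chi(x)=\Psi(\phi(x))=\int_0^x\frac{u\,du}{1+bu},\qquad\ell(x)=\chi(x)+\chi(1-x)-\phi(x).$$
Since $\psi(p)_j=\phi(p_j)$, we have $a_y[p]=\sum_j\chi(p_j)-\phi(p_y)$. In particular, $\ell(x)=a_y[xe_y+(1-x)e_j]$ for any $j\ne y$. The function $\ell$ is strictly decreasing, because
$$\ell'(x)=-(1-x)\left(\frac1{1+bx}+\frac1{1+b(1-x)}\right).$$
Also, $\ell(1)=\min a_y$. Let $\tau=\ell^{-1}$ on $[\ell(1),\ell(0)]$, and let $\tau=0$ above $\ell(0)$.

**Two properties of $\tau$.** Fix $p\in\Delta$ and write $\tau_y=\tau(a_y[p])$. Then
$$\tau_y\ge p_y,\qquad\tau_i+\tau_j\le1\quad(i\ne j). \tag{14}$$

For the first inequality, $\chi$ is convex with $\chi(0)=0$, so it is superadditive. Hence $a_y[p]\le\ell(p_y)$. This also shows that $a_y[p]=\ell(\tau_y)$.

If the second inequality failed, we could choose $x$ with $1-\tau_j<x<\tau_i$. Then
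$$xa_i[p]+(1-x)a_j[p]<x\ell(x)+(1-x)\ell(1-x)=\min_z\{xa_i(z)+(1-x)a_j(z)\},$$
which is impossible.

**The decoder.** Take $h_y(t)=\tau(t)^P$. The first inequality in (14) gives (2). By Lemma A.1(c), it is enough to check (1) at the points $\psi(p)$. So we must show that
$$\sum_y\tau_y^P\le1. \tag{15}$$
Order the classes so that $\tau_1\ge\tau_2\ge\cdots$. Then $\tau_2\le1/2$ and $\tau_1\le1-\tau_2$.

**The exponent $P=\log_2K$.** The sum in (15) is at most $(1-\tau_2)^P+(K-1)\tau_2^P$. This is convex in $\tau_2\in[0,1/2]$ and equals $1$ at both endpoints. So (15) holds.

**A smaller exponent for large $\kappa$.** Suppose that $b\ge b_0$, where $b_0\ge16$ is an absolute constant fixed below. Take
$$P=1+\gamma,\qquad\gamma=\frac{16\log K}{\log b}.$$
On $[0,1]$ we have $b\chi(x)=x-\phi(x)$ and $b\phi(x)=\log(1+bx)$. The identity $a_y[p]=\ell(\tau_y)$ therefore gives
$$\log\frac{1+b\tau_y}{1+bp_y}=\sum_j\phi(p_j)-\phi(\tau_y)-\phi(1-\tau_y)\le\frac Kb\log\left(1+\frac bK\right)\le\omega,$$
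where $\omega=\min\{1,\sqrt{K/b}\}$. Here we used the concavity of $\phi$ and the bound $\log(1+x)\le\min\{x,\sqrt x\}$. Since $e^\omega\le1+2\omega$,
$$\tau_y\le(1+2\omega)p_y+2\omega/b. \tag{16}$$

Note that (15) holds whenever $\sum_{y\ge2}\tau_y^\gamma\le1$, because its left side is then at most $\tau_1+\tau_2$. We distinguish three cases.

*Case 1: $K>\sqrt b$.* Here $\gamma>8$, and (16) gives $\tau_y\le\max\{6p_y,4/b\}$. Using $\tau_y\le1/2$ for $y\ge2$, and $4/b\le b^{-1/2}$,
$$\sum_{y\ge2}\tau_y^\gamma\le6\cdot2^{-7}+Kb^{-\gamma/2}=6\cdot2^{-7}+K^{-7}<1.$$

*Case 2: $\tau_2\le b^{-1/16}$.* Here $\sum_{y\ge2}\tau_y^\gamma\le Kb^{-\gamma/16}=1$.

*Case 3: $K\le\sqrt b$ and $\tau_2>b^{-1/16}$.* Summing (16) gives $\sum_y\tau_y\le1+4b^{-1/4}$. Hence
$$\sum_y\tau_y^P\le\sum_y\tau_y-\tau_2(1-2^{-\gamma})\le1+4b^{-1/4}-b^{-1/16}(1-2^{-\gamma}).$$
Since $\gamma\ge16\log2/\log b$, we have $1-2^{-\gamma}=\Omega(1/\log b)$. The right side is therefore at most $1$ once $b_0$ is large enough.

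By Theorem 3.2, the price is at most $\log_2K$ for every $b$, and at most $1+16\log K/\log b$ for $b\ge b_0$. For $b<b_0$, the first bound is already $O(\log K/\log(2\kappa))$. The continuation built in Appendix A.2 does not depend on the dataset. ∎

### C.2 Proof of Theorem 3.1

Theorem 3.6 gives the upper bound. It also gives the case $K=2$, since every price is at least $1$.

For the lower bound, let $a$ be $\kappa$-conditioned and put $x=\log(K/2)/(6\log(6\kappa))$. If $x\ge2$, Theorem 3.3 gives
$$\Pi(a)-1\ge x/2=\Omega\!\left(\frac{\log K}{\log(2\kappa)}\right).$$
If $x<2$, then $\log(K\kappa)=O(\log(2\kappa))$, and Theorem 3.5 gives the same order. ∎
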